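# Kronecker products of regular simplex tensors: decoupling of local maximizers and a rank gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang recently proved that the only robust eigenvectors of the regular simplex tensor $\mathcal S_{\mathbf W}$, of order $m$ with $n$ frame vectors, are those frame vectors, apart from the exceptional cases $(m,n)=(3,3),(3,4),(4,3)$. We ask whether the underlying optimization landscape survives Kronecker products. Let $\mathcal T$ range over all sums of $m$th outer powers. We show that the local maximizers of $\mathcal S_{\mathbf W}\boxtimes\mathcal T$ always have a frame vector as a factor if and only if $m$ is even or $m=3$, and $(m,n)$ is not exceptional. Iterating gives explicit tensors of dimension $N$ and rank $N^{\log_23}$, in every even order $m\ge6$, whose local maximizers are exactly their components up to sign. In order four the rank is $N^{\log_34}$. For these tensors the power method finds a component from almost every start. We also prove that, in even order, a local maximizer of the Kronecker product of any two sums of $m$th outer powers has matrix rank $1$ or at least $2m-3$. This bound is attained for all large even $m$.

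## 1 Introduction

The components of an orthogonally decomposable tensor are exactly its robust eigenvectors, so they can be recovered by the tensor power method [1]. Much less is known for overcomplete tensors, which have more components than dimensions. The simplest example is the regular simplex tensor, with $n$ components in dimension $n-1$. Muller, Robeva and Usevich [2] conjectured that its robust eigenvectors are its frame vectors. Czapliński, Raasch and Steinberg [3] treated $n=3$. Wang [4] proved the conjecture by showing that there are no other local maximizers.

Orthogonally decomposable tensors are closed under Kronecker products, and regular simplex tensors are not. A product of $k$ of them has $n^k$ components in dimension $(n-1)^k$, so it is highly overcomplete. Its local maximizers might be *entangled*, meaning that they do not factor into vectors belonging to the individual tensors. This paper asks when a regular simplex factor rules that out. The contributions are as follows.

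- We determine all $(m,n)$ for which the regular simplex tensor splits off from every local maximizer, whatever the other factor is (Theorem 3).
- We obtain polynomially overcomplete tensors of fixed order with no spurious local maximizer anywhere on the sphere (Theorem 4).
- For general factors of even order, we find a gap in the possible ranks of local maximizers. It is sharp for large orders (Theorem 5).

Section 2 gives definitions, the main statements and earlier work. Section 3 proves the rank gap. Sections 4 and 5 prove Theorems 3 and 4, and Section 6 lists what remains open.

## 2 Preliminaries

Tensors are real and symmetric of order $m\ge3$, and we write $d=m-1$ throughout. The contractions $\mathcal T v^m$, $\mathcal T v^{m-1}$ and $\mathcal T v^{m-2}$ are a scalar, a vector and a symmetric matrix. Matrices carry the Frobenius inner product.

### 2.1 Locally maximized and robust eigenpairs

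A *local maximizer* of $\mathcal T$ is a local maximizer, strict or not, of $\mathcal Tv^m$ on the unit sphere. A unit vector with $\mathcal Tv^{m-1}=\lambda v$ is an *eigenvector*. An eigenvector with $\lambda>0$ is called

- a *second-order point* if all eigenvalues of $\mathcal Tv^{m-2}$ on $v^\perp$ are at most $\lambda/d$;
- *robust* if all of them lie in $(-\lambda/d,\lambda/d)$.

The first condition is the second-order necessary condition for a local maximum. The second says that the Jacobian of the power map $\phi(v)=\mathcal Tv^{m-1}/\|\mathcal Tv^{m-1}\|$ has spectral radius less than one. Thus a robust eigenvector is a strict local maximizer, and a local maximizer with $\lambda>0$ is a second-order point; compare [4, Section 3].

A nonzero tensor is *positively generated* if it is a finite sum $\sum_b b^{\circ m}$ of outer powers. For odd $m$ every nonzero tensor is of this form. For even $m$ the form $\sum_b(b^{\mathrm T}v)^m$ is nonnegative and vanishes on no open set, so every local maximizer has $\lambda>0$.

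The following is the trapezoid inequality for the strictly convex function $x^{d-1}$.

**Lemma 1.** *For even $m\ge4$ and real $s\ne t$,*
$$2(s^d-t^d)(s-t)<d\,(s^{d-1}+t^{d-1})(s-t)^2 .$$

### 2.2 Regular simplex tensors and Kronecker products

Let $n\ge3$, and let $w_1,\dots,w_n\in\mathbb R^{n-1}$ be unit vectors with $w_i^{\mathrm T}w_j=-1/(n-1)$ for $i\neq j$. Then $\sum_i w_i=0$ and $\sum_i w_iw_i^{\mathrm T}=\frac n{n-1}I$. The *regular simplex tensor* is $\mathcal S_{\mathbf W}=\sum_iw_i^{\circ m}$. We call $(m,n)=(3,3),(3,4),(4,3)$ *exceptional*. Two known facts are used.

**(F1)** If $(m,n)$ is not exceptional, every $w_j$ is a robust eigenvector [2, 4].

**(F2)** Let $n=3$. For $m=4$ the form $\mathcal S_{\mathbf W}v^m$ is constant on the circle. For even $m\ge6$ the eigenvectors are $\pm w_j$ and $(w_i-w_j)/\sqrt3$ with $i\ne j$. At the latter, the Jacobian of $\phi$ has the eigenvalue $d/3>1$ [3, Theorems 12 and 16]. So the only second-order points are the $\pm w_j$.

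The *Kronecker product* of $\mathcal T=\sum_a a^{\circ m}$ and $\mathcal T'=\sum_b b^{\circ m}$ is the tensor
$$\mathcal T\boxtimes\mathcal T'=\sum_{a,b}(ab^{\mathrm T})^{\circ m}$$
on a space of matrices. Its entries are products of entries of the factors, so it does not depend on the decompositions.

**Lemma 2.** *Let $v,x$ be unit vectors with $\mathcal Tv^m>0$. If $vx^{\mathrm T}$ is a second-order point of $\mathcal T\boxtimes\mathcal T'$, then $v$ and $x$ are second-order points of the factors. Moreover, $vx^{\mathrm T}$ is robust if and only if $v$ and $x$ are.*

*Proof.* We have $(\mathcal T\boxtimes\mathcal T')(vx^{\mathrm T})^{m-1}=(\mathcal Tv^{m-1})(\mathcal T'x^{m-1})^{\mathrm T}$. So $vx^{\mathrm T}$ is an eigenvector with positive eigenvalue exactly when $v$ and $x$ are. Likewise, the contraction of order $m-2$ is $\mathcal Tv^{m-2}\otimes\mathcal T'x^{m-2}$. Scale both eigenvalues to $1$, and let $\theta_i,\theta_j'$ be the remaining eigenvalues of the two matrices. The eigenvalues on $(vx^{\mathrm T})^\perp$ are $\theta_i$, $\theta'_j$ and $\theta_i\theta_j'$. Both claims follow. ∎

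### 2.3 Main focus of this work

We say that $(m,n)$ *decouples* if, for every positively generated $\mathcal T$ of order $m$ and any dimension, every local maximizer of $\mathcal S_{\mathbf W}\boxtimes\mathcal T$ has the form $w_jx^{\mathrm T}$.

**Theorem 3.** *Let $m,n\ge3$.*

1. *The pair $(m,n)$ decouples if and only if it is not exceptional and $m$ is even or equal to $3$.*
2. *In that case, the factor $x$ of a local maximizer is a local maximizer of $\mathcal T$. The robust eigenvectors of $\mathcal S_{\mathbf W}\boxtimes\mathcal T$ are exactly the $w_jx^{\mathrm T}$ with $x$ robust for $\mathcal T$.*
3. *For odd $m\ge5$ and $n\ge4$, there is a two-dimensional $\mathcal T$ such that $\mathcal S_{\mathbf W}\boxtimes\mathcal T$ has a robust eigenvector of matrix rank two.*

**Theorem 4.** *Let $m$ be even or equal to $3$. Let $\mathcal S$ be a Kronecker product of regular simplex tensors with $n_1,\dots,n_k$ frame vectors, where no $(m,n_i)$ is exceptional. It has dimension $N=\prod_i(n_i-1)$ and $r=\prod_i n_i$ components $w_{j_1}\otimes\dots\otimes w_{j_k}$.*

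1. *The local maximizers of $\mathcal S$ are exactly its components, together with their negatives when $m$ is even. All of them are robust.*
2. *If $m$ is even, then $\mathcal S$ has rank $r$ and has no other second-order points. From almost every unit vector, the power method converges to a component or its negative.*

Taking all $n_i=3$ gives $r=N^{\log_23}$ for even $m\ge6$. Taking all $n_i=4$ gives $r=N^{\log_34}$ for $m=4$.

**(1) Existing works.** Part 1 of Theorem 4 with $k=1$ is due to Wang [4]. Qu, Zhai, Li, Zhang and Zhu [5] exclude spurious local maximizers in order four for incoherent unit norm tight frames with $r/N<3$, and ask about larger ratios. Ge and Ma [6] treat random overcomplete tensors, but only on a superlevel set. I know of no earlier family of fixed order, with $r/N$ unbounded, whose local maximizers on the whole sphere are exactly the terms of a minimal decomposition.

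For positively generated factors of even order, the *global* maximum of a Kronecker product is attained at a product vector. This is the classical tensorization of $2\to m$ norms [7]. Colley, Nassar and Gleich [8] state such a decoupling for dominant eigenpairs of arbitrary symmetric tensors, although the case $(3,3)$ in Section 4.4 shows that some hypothesis is needed. For entropy functions, Friedland, Gour and Roy [9] study whether products of local optimizers remain locally optimal. None of these results excludes other local optimizers.

**(2) Difficulty.** The proof in [4] lists all critical points, using the fact that their coordinates are roots of one trinomial. With a second factor these coordinates become vectors, and no such list is available. We instead construct ascent directions at an unknown critical point.

## 3 The rank of a local maximizer of a Kronecker product

The result of this section does not involve the simplex. It will settle the case $n=3$ of Theorem 3.

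**Theorem 5.** *Let $m\ge4$ be even.*

1. *If $\mathcal T,\mathcal T'$ are positively generated, every second-order point of $\mathcal T\boxtimes\mathcal T'$ has matrix rank $1$ or at least $2m-3$.*
2. *For all sufficiently large even $m$, there is a positively generated $\mathcal T$ such that $\mathcal T\boxtimes\mathcal T$ has a robust eigenvector of rank $2m-3$.*

Step 1 below uses invariance under partial transposition, as in Peres's criterion [10]. Step 3 compares two copies of the critical point, in the spirit of Lieb's doubling argument [11].

### 3.1 Proof of the lower bound

Let $U$ be a second-order point, and scale $\mathcal T$ so that its eigenvalue is $1$. The contraction $B=(\mathcal T\boxtimes\mathcal T')U^{m-2}$ is the operator with bilinear form
$$B(X,Y)=\sum_{a,b}(a^{\mathrm T}Ub)^{m-2}(a^{\mathrm T}Xb)(a^{\mathrm T}Yb).$$
It is positive semidefinite and $BU=U$. Hence
$$B=U\otimes U+E,\qquad EU=0,\qquad 0\preceq E\preceq I/d .$$

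Choose orthonormal bases in which $U=\sum_{i\le\ell}\sigma_ie_{ii}$, where the $e_{ij}$ are matrix units and $\sigma_1\ge\dots\ge\sigma_\ell>0$. Put
$$\mu_i=\sigma_i^2,\qquad \delta=1-\mu_1,\qquad L=2(d-1)=2m-4.$$
Suppose, for a contradiction, that $2\le\ell\le L$. Then $\delta>0$.

**Step 1: either $\mu_1\le1/L$ or $\delta\le1/L$.** For $2\le j\le\ell$, let $e_j^\pm=(e_{1j}\pm e_{j1})/\sqrt2$. These matrices are orthogonal to $U$. Set
$$c_j=2d\,B(e_{11},e_{jj}),\qquad g_j=1-d\,E(e_j^-,e_j^-)\in[0,1].$$
The formula for $B$ gives $B(e_{11},e_{jj})=B(e_{1j},e_{j1})$. Therefore
$$c_j=d\,E(e_j^+,e_j^+)-d\,E(e_j^-,e_j^-)\le g_j.$$
We also have $B(e_{11},U)=\sigma_1$ and $B(e_{11},e_{11})\le\mu_1+\delta/d$. It follows that
$$\sum_{j\ge2}\sigma_jg_j\ \ge\ \sum_{j\ge2}\sigma_jc_j=2d\sigma_1\bigl(1-B(e_{11},e_{11})\bigr)\ \ge\ L\sigma_1\delta .\tag{1}$$
By the Cauchy–Schwarz inequality and $g_j^2\le g_j\le 1$,
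$$L^2\mu_1\delta^2\le(L-1)\sum_{j\ge2}\mu_jg_j\le(L-1)\delta.\tag{2}$$
Thus $\mu_1(1-\mu_1)\le\frac1L(1-\frac1L)$, which proves the claim.

**Step 2: $\mu_1\le1/L$ is impossible.** In this case $\ell=L$ and all $\mu_i=1/L$. We may therefore rotate the first $\ell$ coordinates of both spaces simultaneously. Do so in such a way that some generator $a^\circ$ of $\mathcal T$ has $a^\circ_1\ne0$ and $a_2^\circ=\dots=a_\ell^\circ=0$.

In these bases, (1) forces $c_2=g_2=1$. The equality $g_2=1$ means that $a_1b_2=a_2b_1$ whenever $a^{\mathrm T}Ub\neq0$. Taking $a=a^\circ$ shows that $b_2=0$ whenever $b_1\ne0$. So $b_1b_2=0$ for every generator $b$ of $\mathcal T'$. This gives $c_2=0$, a contradiction.

**Step 3: $\delta\le1/L$ is impossible.** For generators $a,a'$ of $\mathcal T$ and $b,b'$ of $\mathcal T'$, put
$$P=(a^{\mathrm T}Ub)(a'^{\mathrm T}Ub'),\qquad R=(a^{\mathrm T}Ub')(a'^{\mathrm T}Ub).$$
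Then $R=\langle ab^{\mathrm T},K(a'b'^{\mathrm T})\rangle$, where $K$ is the self-adjoint operator $KX=UX^{\mathrm T}U$. It sends $e_{ij}$ to $\sigma_i\sigma_je_{ji}$ for $i,j\le\ell$ and annihilates the other matrix units. Hence
$$\pi:=\langle U,KU\rangle=\sum_i\mu_i^2,\qquad \tau:=\|KU\|^2=\sum_i\mu_i^3,\qquad \operatorname{tr}K^2=1 .$$
Summing over all $a,a',b,b'$ gives
$$\sum P^m=1,\qquad \sum P^{d}R=\pi,\qquad \sum P^{d-1}R^2=\operatorname{tr}(BKBK).$$
Exchanging $b$ and $b'$ exchanges $P$ and $R$. So applying Lemma 1 to $P,R$ and summing yields
$$2(1-\pi)\le d\,\bigl(1-2\pi+\operatorname{tr}(BKBK)\bigr).\tag{3}$$

Let $K_0$ be the compression of $K$ to $U^\perp$, so that $\operatorname{tr}K_0^2=1-2\tau+\pi^2$. Then
$$\operatorname{tr}(BKBK)=\pi^2+2E(KU,KU)+\operatorname{tr}(EK_0EK_0)\le\pi^2+\frac{2(\tau-\pi^2)}d+\frac{\operatorname{tr}(EK_0^2)}d .$$
The $e_j^-$ are orthonormal eigenvectors of $K_0$ with eigenvalues $-\sigma_1\sigma_j$. Computing the trace in an eigenbasis that contains them, we get
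$$d\operatorname{tr}(EK_0^2)\le1-2\tau+\pi^2-\mu_1\sum_{j\ge2}\mu_jg_j .$$
Substituting both estimates into (3) and simplifying gives
$$\mu_1\sum_{j\ge2}\mu_jg_j\le\frac{L^2}4(1-\pi)^2-L(\pi-\tau).\tag{4}$$

Since $\mu_1\ge(L-1)/L$, inequality (2) shows that the left side is at least $L\mu_1\delta^2$. On the right side,
$$\pi-\tau=\sum_i\mu_i^2(1-\mu_i)\ge\mu_1^2\delta+\mu_1\frac{\delta^2}{L-1}\ge\mu_1^2\delta+\frac{\delta^2}L,$$
and $(1-\pi)^2\le(1-\mu_1^2)^2=\delta^2(4\mu_1+\delta^2)$. Dividing (4) by $L$ and using $L\delta\le1$, we obtain
$$\mu_1\delta+\frac{\delta^2}L\ \le\ L\delta^2\Bigl(\mu_1+\frac{\delta^2}4\Bigr)\ \le\ \mu_1\delta+\frac{\delta^2}{4L}.$$
This contradicts $\delta>0$. ∎

### 3.2 Proof of sharpness

We test two copies of a random tensor near the identity matrix, a device familiar from Hayden and Winter [12]. Norms of operators are spectral norms here.

Let $N=2m-3$, so that $d=(N+1)/2$. Draw $M=N^{10}$ independent uniform unit vectors $a_s\in\mathbb R^N$. The operator $H=\frac1M\sum_s(a_sa_s^{\mathrm T})\otimes(a_sa_s^{\mathrm T})$ has mean
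$$H_0X=\frac{(\operatorname{tr}X)I+X+X^{\mathrm T}}{N(N+2)}.$$
Thus $H_0I=I/N$, and the eigenvalues of $H_0$ on $I^\perp$ are at most $2/(N(N+2))$.

The expected squared Hilbert–Schmidt norm of $H-H_0$ is at most $1/M$. For $s\neq t$, the event $|a_s^{\mathrm T}a_t|>1/2$ has probability at most $2e^{-N/8}$. So for large $N$ we can fix vectors with $\|H-H_0\|\le2N^{-5}$ and all these inner products at most $1/2$ in absolute value. Define
$$\hat B=\frac1M\sum_{s,t}(a_s^{\mathrm T}a_t)^{m-2}\,(a_sa_t^{\mathrm T})\otimes(a_sa_t^{\mathrm T}).$$
Then $\|\hat B-H\|\le M2^{2-m}$, and hence $\|\hat B-H_0\|=O(N^{-5})$.

The matrix $G=N\hat BI$ is symmetric, and $\|G-I\|=O(N^{-7/2})$. Put
$$C=G^{-1/4},\qquad \Gamma X=CXC,\qquad \mathcal T=\sum_s(Ca_s)^{\circ m},\qquad U=C^{-2}.$$
Then $(\mathcal T\boxtimes\mathcal T)U^{m-2}=M\,\Gamma\hat B\Gamma$ and $\Gamma\hat B\Gamma U=U/N$. Also $\|\Gamma\hat B\Gamma-H_0\|=O(N^{-9/2})$. The other eigenvalues of $\Gamma\hat B\Gamma$ are nonnegative, and by Weyl's inequality they are at most
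$$\frac2{N(N+2)}+O(N^{-9/2})<\frac2{N(N+1)}=\frac1{Nd}$$
for large $N$. Hence the normalization of $U$ is a robust eigenvector of rank $N$. ∎

**Remark 6.** Theorem 4 does not extend to all equiangular tight frames. Let $m=6$, and let $\mathcal T=\sum_a a^{\circ6}$ come from the $276$ equiangular lines in $\mathbb R^{23}$, whose inner products are $\pm1/5$ [13]. With $\varepsilon=5^{-4}$,
$$(\mathcal T\boxtimes\mathcal T)I^{4}=(1-\varepsilon)\sum_a(aa^{\mathrm T})\otimes(aa^{\mathrm T})+144\,\varepsilon\,\mathrm{Id}.$$
The sum has eigenvalue $12$ at $I$ and eigenvalues at most $24/25$ on $I^\perp$. So the whole operator has an eigenvalue above $12$ at $I$, and all others lie in $(0,1.2)$. Hence $I/\sqrt{23}$ is robust, although it is not a component.

## 4 Proof of Theorem 3

We first extend the model of [4] to vector coordinates. We then treat even orders, order three, and the pairs that do not decouple.

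### 4.1 Model reformulation

Let $\mathcal T$ have dimension $p$, and write $f(x)=\mathcal Tx^m$. For $V\in\mathbb R^{(n-1)\times p}$ put $u_i=\sqrt{(n-1)/n}\,V^{\mathrm T}w_i$. The map $V\mapsto U=(u_1,\dots,u_n)$ is an isometry onto the space of $n$-tuples in $\mathbb R^p$ with sum zero. Up to a positive constant in the objective, the problem for $\mathcal S_{\mathbf W}\boxtimes\mathcal T$ becomes
$$\max\ \sum_{i=1}^nf(u_i)\qquad\text{s.t.}\qquad\sum_i\|u_i\|^2=1,\quad\sum_iu_i=0.\tag{5}$$
For $p=1$ and $f(x)=x^m$ this is Wang's model. We have $V=w_jx^{\mathrm T}$ for some $x$ exactly when all $u_i$ with $i\ne j$ are equal.

The eigenvector equation reads
$$\mathcal Tu_i^{m-1}=\alpha u_i+\beta\quad(1\le i\le n),\qquad\alpha=\sum_if(u_i),\tag{6}$$
for some $\beta\in\mathbb R^p$. At a second-order point, $\alpha>0$ and the form
$$Q(Z)=\sum_i\bigl(d\,z_i^{\mathrm T}(\mathcal Tu_i^{m-2})z_i-\alpha\|z_i\|^2\bigr)$$
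is nonpositive on the zero-sum tuples $Z\perp U$.

**Lemma 7.** *Let $n\ge4$, and suppose that no $n-1$ of the $u_i$ are equal. Then, after relabelling, $u_1\ne u_2$ and $u_3\ne u_4$.*

*Proof.* Relabel so that $u_1\ne u_2$. We are done unless $u_3=\dots=u_n$. In that case both $u_1$ and $u_2$ differ from the common value, and we use the pairs $\{1,3\}$ and $\{2,4\}$. ∎

### 4.2 Even order

**Lemma 8.** *Let $m$ be even, let $(m,n)\ne(4,3)$, and let $\mathcal T=\sum_bb^{\circ m}$. Every second-order point of $\mathcal S_{\mathbf W}\boxtimes\mathcal T$ has the form $w_jx^{\mathrm T}$.*

*Proof.* For $n=3$ the matrix $V$ has rank at most two, so it has rank one by Theorem 5. Lemma 2 and (F2) then give the claim.

Let $n\ge4$, and suppose that $u_i\ne u_j$. Define $Z^{ij}$ by $z_i=-z_j=u_i-u_j$, with all other entries zero. Write $s_b=b^{\mathrm T}u_i$ and $t_b=b^{\mathrm T}u_j$. Subtracting the two equations (6) gives
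$$\alpha\|u_i-u_j\|^2=\sum_b(s_b^d-t_b^d)(s_b-t_b).$$
The left side is positive, so $s_b\ne t_b$ for some $b$. By Lemma 1,
$$Q(Z^{ij})=\sum_b\Bigl[d(s_b^{d-1}+t_b^{d-1})(s_b-t_b)^2-2(s_b^d-t_b^d)(s_b-t_b)\Bigr]>0 .$$
If the claim fails, Lemma 7 supplies two such tuples with disjoint supports. Then $Q$ is positive definite on their span. That plane contains a nonzero tuple orthogonal to $U$, a contradiction. ∎

### 4.3 Order three

**Lemma 9.** *Let $m=3$, $n\ge5$ and $\mathcal T\ne0$. Every local maximizer of $\mathcal S_{\mathbf W}\boxtimes\mathcal T$ has a positive eigenvalue and has the form $w_jx^{\mathrm T}$.*

*Proof.* Let $V$ be a local maximizer with eigenvalue $\lambda$, and let $F$ be the cubic form of $\mathcal S_{\mathbf W}\boxtimes\mathcal T$. The operator $(\mathcal S_{\mathbf W}\boxtimes\mathcal T)V$ has trace zero, because $\sum_i w_i=0$. It has the eigenvalue $\lambda$ at $V$, and its eigenvalues on $V^\perp$ are at most $\lambda/2$.

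If $\lambda\le0$, this operator must vanish. Then $\lambda=0$ and $F(V+Z)=F(Z)$ for all $Z$. But $F$ is odd and nonzero, so it is positive at arbitrarily small $Z$. This contradicts local maximality. Hence $\lambda>0$, and so $\alpha>0$.

Suppose that $V$ is not of the claimed form. By Lemma 7 we may write $u_{1,2}=y\pm s_0\xi$ and $u_{3,4}=y'\pm t_0\eta$, with unit vectors $\xi,\eta$ and $s_0,t_0>0$. Subtracting the equations (6) in pairs gives $\mathcal T(y,\xi,\xi)=\mathcal T(y',\eta,\eta)=\alpha/2$. Thus
$$f(y+s\xi)+f(y-s\xi)=2f(y)+3\alpha s^2,$$
and similarly for $y'$ and $\eta$.

Replace $(s_0,t_0)$ by a nearby $(s,t)$ with $s^2+t^2=s_0^2+t_0^2$. This preserves both constraints and the objective value in (5), so the new point is again a local maximizer. It satisfies (6) with the same $\alpha$. It also has the same $\beta$, because $u_5$ has not moved. Averaging the first two equations gives
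$$\mathcal Ty^2+s^2\,\mathcal T\xi^2=\alpha y+\beta$$
for all $s$ in an interval. So $\mathcal T\xi^2=0$, which contradicts $\mathcal T(y,\xi,\xi)=\alpha/2$. ∎

### 4.4 Pairs that do not decouple

**The case $(4,3)$.** Take $p=1$ and $f(x)=x^4$. By (F2), every unit vector is a local maximizer.

**The cases $(3,3)$ and $(3,4)$.** Take $f(z)=\operatorname{Re}z^3$ on $\mathbb C=\mathbb R^2$. On matrices $w_jx^{\mathrm T}$, the largest value in (5) is $(n-2)/\sqrt{n(n-1)}$. This equals $1/\sqrt6$ for $n=3$ and $1/\sqrt3$ for $n=4$.

Let $\omega=e^{2\pi i/3}$. The tuple $(1,\omega,\omega^2)/\sqrt3$, with a zero appended when $n=4$, has value $1/\sqrt3$ and is not of the form $w_jx^{\mathrm T}$. So in both cases some global maximizer is not of that form.

**Odd $m\ge5$ and any $n\ge3$.** By homogeneity we may drop the norm constraint and instead fix $\alpha=((n-1)^d-1)/n$. Put $a=n-2$. Choose a polynomial $q$ of degree at most three with
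$$q(-1)=q(a)=0,\qquad q(0)\ge0,\qquad\int_{-1}^aq=\alpha(a+1).$$
For $n=3$, take a positive multiple of $1-y^2$. For $n\ge4$, take a multiple of $y(y+1)(y-a)$, whose integral is $-(a-1)(a+1)^3/12\ne0$. In the latter case $q(0)=0$.

Let $h$ be a polynomial with $h''=q$ and $n\alpha\,h'(0)=\int_0^aq-\alpha a$. Then
$$h'(a)-\alpha a=h'(-1)+\alpha=(n-1)^dh'(0).\tag{7}$$
Since $\deg h\le5\le m$, the function $G(x,y)=-x^mh(-y/x)$ is a form of degree $m$. It satisfies $G_y=x^dh'(-y/x)$ and $G_{yy}=-x^{d-1}q(-y/x)$. For $\varepsilon>0$, define $\mathcal T$ by
$$f(x,y)=x^m+m\varepsilon^2G(x,y/\varepsilon).$$

Write $u_i=(x_i,\varepsilon y_i)$ with $\mathbf x,\mathbf y\in\mathbf 1^\perp$, and let $\Pi$ be the projection onto $\mathbf 1^\perp$. With functions applied entrywise, (6) becomes
$$\Pi\bigl(\mathbf x^d+\varepsilon^2G_x(\mathbf x,\mathbf y)\bigr)=\alpha\mathbf x,\qquad\Pi\,G_y(\mathbf x,\mathbf y)=\alpha\mathbf y.\tag{8}$$
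By (7) and the choice of $\alpha$, a solution at $\varepsilon=0$ is
$$\mathbf x^\circ=(n-1,-1,\dots,-1),\qquad\mathbf y^\circ=(0,a,-1,\dots,-1).$$
The derivative of (8) there is block triangular. Its diagonal blocks are $A-\alpha I$ and $A'-\alpha I$, where
$$A=d\,\Pi\operatorname{diag}(\mathbf x^\circ)^{d-1}\Pi,\qquad A'=-(n-1)^{d-1}q(0)\,\Pi e_1e_1^{\mathrm T}\Pi\preceq0 .$$
On $\mathbf 1^\perp$, the matrix $A$ has the simple eigenvalue $d\alpha$, and its other eigenvalues equal $-d$. Both blocks are therefore invertible. By the implicit function theorem, (8) has a nearby solution $U_\varepsilon$ for small $\varepsilon>0$. It has rank two, since $\mathbf x^\circ$ and $\mathbf y^\circ$ are independent.

At this solution,
$$d\,\mathcal Tu_i^{m-2}=\begin{pmatrix}dx_i^{d-1}+\varepsilon^2G_{xx}&\varepsilon G_{xy}\\ \varepsilon G_{xy}&G_{yy}\end{pmatrix},$$
with derivatives taken at $(x_i,y_i)$. Compress the direct sum of these matrices to the zero-sum tuples. The resulting operator has the eigenvalue $d\alpha$ at $U_\varepsilon$, and it tends to $A\oplus A'$ as $\varepsilon\to0$.

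For small $\varepsilon$ its other eigenvalues are thus less than $\alpha$, and $U_\varepsilon/\|U_\varepsilon\|$ is a strict local maximizer. If $n\ge4$, then $A'=0$ and $d<\alpha$. Those eigenvalues then lie in $(-\alpha,\alpha)$, so this maximizer is robust.

### 4.5 Completion of the proof

Lemmas 8 and 9, with Section 4.4, prove parts 1 and 3. For part 2, the objective at $w_jx^{\mathrm T}$ is a positive constant times $f(x)$, so $x$ is a local maximizer of $\mathcal T$. Robust eigenvectors are local maximizers, so their description follows from Lemma 2 and (F1). ∎

## 5 Proof of Theorem 4

**Local maximizers.** Remove one simplex factor at a time, ending with the one-dimensional tensor $1$. For even $m$, Lemmas 8 and 2 show that every second-order point is a component up to sign. For $m=3$, Lemma 9 shows that a local maximizer is $w_jx^{\mathrm T}$, where $x$ is a local maximizer of the remaining product with positive value. By induction it is a component. Conversely, the components are robust by (F1) and Lemma 2.

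From now on $m$ is even, and $w$ runs over the components.

**Rank.** For even $j\ge2$, the Gram matrix of the vectors $w^{\otimes j}$ is a Kronecker product of matrices $(1-\theta)I+\theta\mathbf 1\mathbf 1^{\mathrm T}$ with $0<\theta<1$. So these vectors are independent. The flattening $\sum_ww^{\otimes2}(w^{\otimes(m-2)})^{\mathrm T}$ therefore has rank $r$, and so does $\mathcal S$.

**Every orbit converges.** The form $F(v)=\mathcal Sv^m$ is convex and is positive on the sphere. Hence $g=\mathcal Sv^{m-1}$ never vanishes there, and
$$F(\phi(v))-F(v)\ge m\,g^{\mathrm T}(\phi(v)-v)=\tfrac m2\|g\|\,\|\phi(v)-v\|^2\ge\tfrac12\|\operatorname{grad}F(v)\|\,\|\phi(v)-v\|.$$
Here $\operatorname{grad}F$ is the spherical gradient. On the sphere it equals the ordinary gradient of the polynomial $F(v)\bigl(1-\frac m2(\|v\|^2-1)\bigr)$.

By [14, Theorem 3.2], a bounded sequence converges if it satisfies this last inequality for an analytic function and stays fixed whenever the value does not change. So every orbit converges, and its limit is an eigenvector.

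**Almost every limit is a component.** Let $v$ be an eigenvector other than the $\pm w$. It is not a second-order point, so the positive semidefinite map $D\phi(v)$ has largest eigenvalue greater than one. In a local chart, split vectors as $(\xi,\eta)$ along the top eigenspace and its orthogonal complement.

In a small ball around $v$, the map $\phi$ preserves the condition $\|\eta\|\le\|\xi\|$ on differences of points, and it expands their $\xi$ parts by a fixed factor greater than one. So two distinct orbits that stay in the ball cannot differ by a vector in this cone. The points whose orbits stay in the ball thus lie on a Lipschitz graph of lower dimension, which is a null set.

The map $\phi$ is analytic on the connected sphere. Its derivative is invertible at each $w$, because $\mathcal Sw^{m-2}$ is positive definite. So its critical set is null, and preimages of null sets are null. Countably many of the balls above cover the eigenvectors other than the $\pm w$. Hence the set of starting points converging to any of these eigenvectors is null. ∎

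## 6 Conclusion and future work

Outside the three exceptional pairs, a regular simplex tensor of even order or order three splits off from every local maximizer of a Kronecker product with a positively generated tensor. In every other case this fails. The positive cases turn a tensor with one excess component into polynomially overcomplete tensors with no spurious local maximizers.

Three questions are not settled here.

1. For odd $m\ge5$, the second factor in Section 4.4 is specially built. I do not know whether a product of regular simplex tensors alone can have a spurious local maximizer in these orders.
2. The bound $2m-3$ is shown to be attained only for large even $m$.
3. Theorem 4 gives no bound on the number of iterations needed from a random start.

## References

1. A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* 15 (2014).
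2. T. Muller, E. Robeva, K. Usevich. Robust eigenvectors of symmetric tensors. *SIAM J. Matrix Anal. Appl.* 43 (2022).
3. A. Czapliński, T. Raasch, J. Steinberg. Real eigenstructure of regular simplex tensors. arXiv:2203.01865.
4. L. Wang. Regular simplex tensors: optimization landscape, conjecture proof, and beyond. arXiv preprint, September 2026.
5. Q. Qu, Y. Zhai, X. Li, Y. Zhang, Z. Zhu. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427.
6. R. Ge, T. Ma. On the optimization landscape of tensor decompositions. arXiv:1706.05598.
7. W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102 (1975).
8. C. Colley, H. Nassar, D. F. Gleich. Dominant Z-eigenpairs of tensor Kronecker products are decoupled and applications to higher-order graph matching. arXiv:2011.08837.
9. S. Friedland, G. Gour, A. Roy. Local extrema of entropy functions under tensor products. arXiv:1105.5380.
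10. A. Peres. Separability criterion for density matrices. *Phys. Rev. Lett.* 77 (1996).
11. E. H. Lieb. Gaussian kernels have only Gaussian maximizers. *Invent. Math.* 102 (1990).
12. P. Hayden, A. Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. *Comm. Math. Phys.* 284 (2008).
13. P. W. H. Lemmens, J. J. Seidel. Equiangular lines. *J. Algebra* 24 (1973).
14. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).
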